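\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\U}{\mathcal U}
\newcommand{\Ob}{\mathcal O}
\newcommand{\J}{\mathcal J}
\newcommand{\Ls}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Global Training Guarantees and a Computational Barrier for Learning Mechanism--AI Coupled Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The existing error analysis of mechanism--AI coupled dynamical systems assumes that training nearly attains the global minimum of a nonconvex trajectory loss. We remove this assumption for control-affine mechanisms that satisfy a relative-degree condition, allowing hidden states and state-dependent learned terms. Once the loss is discounted in time at a fixed rate $\lambda$, every stationary point over a convex admissible class is within a factor $1+O(1/\lambda)$ of the global minimum. Projected gradient descent on noisy data then converges from every initialization. From a single trajectory, it recovers both the output and the hidden coefficient at the minimax rates. Well-posedness cannot replace the structural condition. We construct one fixed polynomial mechanism whose unknown function of one variable is globally H\"older stable, although estimating it at any polynomial rate is as hard as factoring integers. For the susceptible--infected--recovered (SIR) model, the ordinary loss can have a spurious local minimum, and the discount $\lambda=5\beta_{\max}$ removes all of them.
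\end{abstract}
\noindent\textbf{Keywords:} Universal differential equations; Optimization error; Tangential cone condition; Minimax rates; Statistical--computational gap.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 65L09; 68T07; 62G20; 68Q17.

\section{Introduction}
A \emph{universal differential equation} \cite{rack} keeps the known part of a model and fits the remainder to data. We consider the control-affine form
\begin{equation}\label{eq:model}
 \dot x=F_\nu(t,x):=f(x)+G(x)\nu(t,x),\qquad x(0)=x_0,\qquad y=\Ob(x),\qquad t\in[0,T].
\end{equation}
The mechanism $(f,G)$ and the observation map $\Ob$ are known, and $\nu$ is learned from noisy values of $y$. Additive closure terms and unknown rate coefficients both have this form.

For time-dependent $\nu$, Song, Xiao, Lou and Yin \cite{song} bound the excess risk by approximation, numerical, generalization and optimization errors. They estimate the first three. The fourth is the gap to the global minimum of the training loss, and their convergence theorem assumes that it vanishes. They leave open the control of this gap, rates for the recovered coefficient, and a full treatment of state-dependent terms. These are parts of one question: when does training actually find the missing mechanism?

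Trajectory losses are known to degenerate on long horizons \cite{ribeiro,farenga}. Multiple shooting, growing horizons and weighted multi-step losses help in experiments \cite{persson,bene}. Hardt, Ma and Recht \cite{hmr} prove global convergence of gradient descent for a class of linear systems. Two-stage estimators \cite{brunel,schotz} avoid the trajectory loss by smoothing the observed state. Exponential weights for Volterra equations go back to Bielecki \cite{bielecki}, and the closest precedent for our use of them is Carleman convexification, which Klibanov, Li and Yang \cite{kly} apply to a spatial epidemic model. That method eliminates the unknown coefficient and weights the residual of a derived equation. We keep the usual simulation loss and only reweight its samples. The result is a global form of the tangential cone condition of Hanke, Neubauer and Scherzer \cite{hns}, which is normally a local hypothesis.

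For nonlinear inverse problems, Wang \cite{wang} asks when polynomial statistical rates are attainable in polynomial time. He obtains such estimators for the Darcy and Schr\"odinger models from stability estimates that extend beyond the range of the forward map. The barriers in \cite{bmnw} concern particular sampling algorithms. Papadimitriou and Tsitsiklis \cite{pt} prove hardness, in terms of the accuracy, for decentralized control problems whose cost function is part of the input. Our barrier concerns a single fixed mechanism, realizable data and all polynomial-time algorithms. To our knowledge it is the first such result for a H\"older-stable inverse problem governed by a differential equation.

We now fix the setting. Let $K\subset\R^n$ be compact and convex, and let $f,G,\Ob$ be smooth, with bounded derivatives, on a bounded open convex set $\Omega\supset K$. Fix an integer $s\ge1$. The admissible class $\U$ is any convex set of maps $\nu:[0,T]\times\Omega\to\R^m$ with
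\begin{equation}\label{eq:class}
 \|\nu\|_{W^{s,\infty}}\le L_0,\qquad \|D_x\nu\|_{W^{s,\infty}}\le L_0 .
\end{equation}
The initial state has law $\mu$. As in \cite{song}, all exact and numerical trajectories under consideration are assumed to stay in $K$. The controls of \cite{song} correspond to $s=1$, $\nu=u(t)$ and a point mass $\mu$. We write $x_\nu,y_\nu$ for the state and output, and $y_\nu'[\tilde\nu-\nu]$ for the derivative of $y_{\nu+\epsilon(\tilde\nu-\nu)}$ at $\epsilon=0^+$. For $\lambda\ge0$, let
\[
 \|\varphi\|_\lambda^2=\frac1T\int\!\!\int_0^Te^{-2\lambda t}|\varphi(t,x_0)|^2\,dt\,\mu(dx_0),
\]
with inner product $\langle\cdot,\cdot\rangle_\lambda$. These norms are equivalent for fixed $T$.

The data come from some $\nu^*\in\U$, with state $x^*$ and output $y^*$. We observe $(t_i,x_0^i,Y_i)$ for $1\le i\le M$, where the triples $(t_i,x_0^i,\xi_i)$ are iid and
\[
 Y_i=y^*(t_i,x_0^i)+\xi_i,\quad (t_i,x_0^i)\sim\operatorname{Unif}[0,T]\otimes\mu,\quad
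 \E[\xi_i\mid t_i,x_0^i]=0,\quad|\xi_i|\le\sigma_0 .
\]
The excess population risk of $\nu$ is then $\|y_\nu-y^*\|_0^2$.

The network $\nu_\theta$ is affine in $\theta\in\R^{P_N}$. It belongs to $\U$ for $\theta$ in a compact convex set $\Theta_N$ of Euclidean diameter $D_N$. Let $A_N$ and $d_N$ satisfy
\[
 \|\nu_\theta-\nu_{\theta'}\|_\infty+\|D_x(\nu_\theta-\nu_{\theta'})\|_\infty\le A_N|\theta-\theta'|,
 \qquad d_N=\min_{\theta\in\Theta_N}\|\nu_\theta-\nu^*\|_\infty .
\]
The nodal ReLU class of \cite{song} consists of the admissible linear splines on $N$ equal intervals. It has $A_N=1$, $P_N+D_N^2=O(N)$ and $d_N=O(1/N)$.

Let $x^h_\theta$ be the linearly interpolated Euler solution with step $h$, and let $y^h_\theta=\Ob(x_\theta^h)$. We train by projected gradient descent on the \emph{discounted loss}:
\begin{equation}\label{eq:pgd}
 \Ls_\lambda(\theta)=\frac1M\sum_{i=1}^Me^{-2\lambda t_i}|y^h_\theta(t_i,x_0^i)-Y_i|^2,\qquad
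 \theta_{k+1}=\operatorname{Proj}_{\Theta_N}\bigl(\theta_k-\Lambda^{-1}\nabla\Ls_\lambda(\theta_k)\bigr).
\end{equation}
The optimization error of \cite{song} is the global gap of the \emph{undiscounted} loss,
\[
 \rho(\theta)=\Ls_0(\theta)-\min_{\Theta_N}\Ls_0 .
\]

\section{Main Theoretical Results}
The positive results use one structural condition, which can be checked by differentiating the known part of the model.

\begin{assumption}[Relative degree]\label{ass:rel}
Let $\Ob_0=\Ob$ and $\Ob_{j+1}=D\Ob_j\,f$. There are an integer $1\le r\le s+1$ and a smooth matrix function $W$ with bounded derivatives such that, on $\Omega$,
\[
 D\Ob_j\,G=0\quad(0\le j\le r-2),\qquad G=WB,\quad\text{where }B:=D\Ob_{r-1}\,G .
\]
\end{assumption}
Thus the learned term first appears in $y^{(r)}$, and every direction in which it moves the state is visible there. Every fully observed system qualifies with $r=1$. Mechanical systems with observed positions and learned forces qualify with $r=2$. So does every system of uniform relative degree $r\le s+1$ whose decoupling matrix $B$ is uniformly left invertible \cite{isidori}. The number of hidden states is unrestricted, and no stability of the dynamics is required.

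\begin{theorem}[Global Landscape Bound]\label{thm:cone}
Under Assumption~\ref{ass:rel} there is $\lambda_0\ge1$, independent of $T$ and $\mu$, with the following properties. Let $\lambda\ge\lambda_0$ and $\kappa=\lambda_0/(2\lambda)$.
\begin{enumerate}
\item For all $\nu,\tilde\nu\in\U$,
\begin{equation}\label{eq:cone}
 \|y_{\tilde\nu}-y_\nu-y'_\nu[\tilde\nu-\nu]\|_\lambda\le\kappa\,\|y_{\tilde\nu}-y_\nu\|_\lambda .
\end{equation}
\item Let $\mathcal V\subset\U$ be convex, and let $y^\dagger$ be any square-integrable target. Suppose that $\nu\in\mathcal V$ is stationary, that is, $\langle y_\nu-y^\dagger,y_\nu'[\tilde\nu-\nu]\rangle_\lambda\ge0$ for all $\tilde\nu\in\mathcal V$. Then
\[
 \|y_\nu-y^\dagger\|_\lambda\le\frac{1+\kappa}{1-\kappa}\,\inf_{\tilde\nu\in\mathcal V}\|y_{\tilde\nu}-y^\dagger\|_\lambda .
\]
In particular, if $y^\dagger$ is realizable in $\mathcal V$, every stationary point is a global minimizer.
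\end{enumerate}
\end{theorem}

The discount does not grow with the network size or the sample size. It therefore changes only the constants in the statistical error. Put $q=s+r$ and
\begin{equation}\label{eq:eps}
 \varepsilon_M^2=\frac{P_N\log(2+A_ND_NM)}{M}.
\end{equation}
If $\mu$ is a point mass, one may instead take $\varepsilon_M^2=M^{-2q/(2q+1)}$, for every $N$.

\begin{theorem}[Total Error Bound for Gradient Descent]\label{thm:total}
Let Assumption~\ref{ass:rel} hold. Fix $\lambda\ge\lambda_0$, or any $\lambda$ for which \eqref{eq:cone} holds with $\kappa\le1/2$. There is a constant $C$, independent of $N,h,M,k,\theta_0,\nu^*$, such that the following holds whenever $\Lambda\ge CA_N^2$. For every $\theta_0\in\Theta_N$ and $k\ge1$, the iterate $\nu_k=\nu_{\theta_k}$ of \eqref{eq:pgd} satisfies
\begin{align}
 \E\|y_{\nu_k}-y^*\|_0^2+\E\rho(\theta_k)&\le C\,\Xi,\qquad
 \Xi:=d_N^2+h^2+\varepsilon_M^2+\frac{1+\Lambda D_N^2}{k},\label{eq:total}\\
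 \E\|B(x^*)\,(\nu_k-\nu^*)(\cdot,x^*)\|_0^2&\le C\,\Xi^{s/q}.\label{eq:recover}
\end{align}
For a point mass $\mu$, the resulting rates $M^{-2q/(2q+1)}$ and $M^{-2s/(2q+1)}$ are minimax optimal over $\U$ under three nondegeneracy conditions: $B$ is uniformly left invertible along admissible trajectories; $\U$ contains a $W^{s,\infty}$ ball of time-dependent terms; and the noise is independent of $t_i$, with a density whose square root is in $H^1$.
\end{theorem}

The terms of $\Xi$ correspond to the four components in \cite{song}:
\begin{itemize}
\item \textbf{Approximation error} $d_N^2$, now also for state-dependent terms.
\item \textbf{Numerical error} $h^2$, in place of $h$.
\item \textbf{Generalization error} $\varepsilon_M^2$, in place of a square-root bound.
\item \textbf{Optimization error} $(1+\Lambda D_N^2)/k$, in place of an assumption.
\end{itemize}

One might expect that identifiability, or at least an inverse stability estimate, could replace Assumption~\ref{ass:rel}. The next theorem shows that it cannot. Let $\mathcal P$ be the class of $1$-periodic functions $\phi:\R\to[-1,1]^{m_0}$ with $1$-Lipschitz components. The same unknown law acts at three phases:
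\begin{equation}\label{eq:shared}
 \nu_\phi(t)=\bigl(\phi(t),\,\phi(t+\sqrt2),\,\phi(t+\sqrt3)\bigr).
\end{equation}
These terms form a convex class satisfying \eqref{eq:class} with $s=1$. Write $y_\phi$ for the output. An \emph{efficient learner} is a randomized Turing machine that runs in time polynomial in $M$ and returns a periodic linear spline $\hat\phi$ with rational nodes and values. It reads the data through rational approximations of any precision it requests, and its guarantee must hold for all valid approximations.

\begin{theorem}[Computational Barrier]\label{thm:hard}
There are an integer $m_0$ and polynomials $f,G,\Ob$ with integer coefficients such that \eqref{eq:model}, with $x_0=0$, $T=2$ and the terms \eqref{eq:shared}, has the following properties.
\begin{enumerate}
\item For all $\phi,\tilde\phi\in\mathcal P$, $\ \|\phi-\tilde\phi\|_\infty\le C\|y_\phi-y_{\tilde\phi}\|_0^{1/144}$.
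\item Let $N\asymp h^{-1}\asymp M^{1/3}$ and $M\ge2$. A global minimizer $\hat\phi$ of $\Ls_0$ over the nodal ReLU networks in $\mathcal P$ satisfies $\E\|y_{\hat\phi}-y^*\|_0^2\le CM^{-2/3}\log M$. It therefore recovers $\phi^*$ at a polynomial rate.
\item Fix any $c,C>0$ and any integer $s'\ge1$. Suppose that an efficient learner, given noise-free data, guarantees one of
\[
 \E\|\hat\phi-\phi^*\|_{L^2(0,1)}^2\le CM^{-c},\qquad
 \E\|y_{\hat\phi}-y^*\|_0^2\le CM^{-c},\qquad \E\rho\le CM^{-c}
\]
for all $\phi^*\in\mathcal P$ with $\|\phi^*\|_{W^{s',\infty}}\le1$. In the second case $\hat\phi\in\mathcal P$, and in the third $\hat\phi$ is a network as in (2). Then integers can be factored in randomized polynomial time.
\end{enumerate}
For another mechanism of the same form, for which (1) is not claimed, either of the last two guarantees implies $\mathsf{NP}\subset\mathsf{BPP}$.
\end{theorem}

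\begin{remark}[Scope]
The constant in Theorem~\ref{thm:total} grows exponentially with $T$, as do the constants in \cite{song}, and it includes powers of $e^{\lambda T}$. Initial states are known. Theorem~\ref{thm:total} concerns networks that are affine in the trained parameters. For a deep network, Theorem~\ref{thm:cone}(2) applies to the convex class obtained by varying its last layer. Theorem~\ref{thm:hard} is a worst-case statement about a constructed mechanism of fixed but large dimension.
\end{remark}

\section{Proof of Global Landscape Bound}\label{sec:cone}
It suffices to prove \eqref{eq:cone} for a fixed $x_0$, since its square can then be integrated against $\mu$. In this section, constants do not depend on $T$, $\lambda$ or $x_0$. Let $(\J\varphi)(t)=\int_0^t\varphi$.

\begin{lemma}\label{lem:volterra}
For $\lambda>0$, $\|\J\varphi\|_\lambda\le\lambda^{-1}\|\varphi\|_\lambda$. For $\lambda\ge1$, $j\ge0$ and a matrix function $g\in W^{j,\infty}(0,T)$,
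\[
 \|\J^j(g\varphi)\|_\lambda\le2^j\|g\|_{W^{j,\infty}}\|\J^j\varphi\|_\lambda .
\]
\end{lemma}
\begin{proof}
The function $e^{-\lambda t}\J\varphi$ is the convolution of $e^{-\lambda t}\varphi$ with $e^{-\lambda t}\mathbf 1_{t\ge0}$. Young's inequality gives the first bound. Repeated integration by parts gives
\[
 \J^j(g\varphi)=\sum_{i=0}^j(-1)^i\binom ji\J^i\bigl(g^{(i)}\J^j\varphi\bigr),
\]
and the second bound follows from the first.
\end{proof}

Fix $\nu,\tilde\nu\in\U$ and put
\[
 x=x_\nu,\quad\delta=x_{\tilde\nu}-x,\quad v(t)=(\tilde\nu-\nu)(t,x(t)),\quad
 \Delta=y_{\tilde\nu}-y_\nu,\quad Z=y_\nu'[\tilde\nu-\nu].
\]
Let $z$ be the corresponding directional derivative of the state. Below, $G,B,W$ are evaluated along $x(t)$. With $\Psi_\nu(t,x)=\Ob_r(x)+B(x)\nu(t,x)$, Assumption~\ref{ass:rel} gives
\[
 y_\nu=\sum_{j<r}\frac{t^j}{j!}\Ob_j(x_0)+\J^r\Psi_\nu(\cdot,x_\nu).
\]
Taking differences, and then derivatives, in this identity and in \eqref{eq:model} yields
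\begin{equation}\label{eq:pair}
\begin{aligned}
 \dot\delta&=\tilde A\delta+Gv,&\quad\delta(0)&=0,&\quad\Delta&=\J^r(\tilde E\delta+Bv),\\
 \dot z&=Az+Gv,& z(0)&=0,& Z&=\J^r(Ez+Bv).
\end{aligned}
\end{equation}
Here $A=D_xF_\nu(t,x)$ and $E=D_x\Psi_\nu(t,x)$. The matrices $\tilde A,\tilde E$ are the averages of $D_xF_{\tilde\nu}$ and $D_x\Psi_{\tilde\nu}$ over the segment from $x$ to $x+\delta$.

By \eqref{eq:class}, trajectories are bounded in $W^{s+1,\infty}$. Hence $A,E,\tilde A,\tilde E$ are bounded in $W^{s,\infty}\subset W^{r-1,\infty}$, and $G,B,W$ are bounded in $W^{r,\infty}$. The two systems in \eqref{eq:pair} have the same forcing, so $v$ cancels in $\Delta-Z$. It remains to control the hidden states by the output.

\begin{lemma}[Causal inversion]\label{lem:invert}
There is a constant $C\ge1$ such that, for $\lambda\ge C$,
\[
 \|\J^{r-1}\delta\|_\lambda\le C\|\Delta\|_\lambda,\qquad
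 \|\J^{r-1}z\|_\lambda\le C\|Z\|_\lambda,\qquad
 \|\Delta\|_\lambda\le C\|\J^rv\|_\lambda .
\]
If $B$ is uniformly left invertible along $x$, then also $\|\J^rv\|_\lambda\le C\|\Delta\|_\lambda$.
\end{lemma}
\begin{proof}
Since $Gv=WBv=W(\Delta^{(r)}-\tilde E\delta)$, we have
\begin{equation}\label{eq:inverse}
 \dot\delta=(\tilde A-W\tilde E)\delta+W\Delta^{(r)} .
\end{equation}
Apply $\J^r$, and use Lemma~\ref{lem:volterra} with $j=r-1$ on the first term and $j=r$ on the second:
\[
 \|\J^{r-1}\delta\|_\lambda\le C\lambda^{-1}\|\J^{r-1}\delta\|_\lambda+C\|\Delta\|_\lambda .
\]
For large $\lambda$ the first term is absorbed. The proof for $z$ is the same.

The same argument applied to $\dot\delta=\tilde A\delta+Gv$ gives $\|\J^{r-1}\delta\|_\lambda\le C\|\J^rv\|_\lambda$. The formula for $\Delta$ then gives the third bound. For the last one, $B^+=(B^\top B)^{-1}B^\top$ is bounded in $W^{r,\infty}$. Apply $\J^r$ to $v=B^+(\Delta^{(r)}-\tilde E\delta)$ and use Lemma~\ref{lem:volterra} with the first bound.
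\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
(1) By \eqref{eq:pair}, $\Delta-Z=\J\,\J^{r-1}(\tilde E\delta-Ez)$. The two lemmas give
\[
 \|\Delta-Z\|_\lambda\le\frac{C_1}\lambda\bigl(\|\Delta\|_\lambda+\|Z\|_\lambda\bigr)
 \le\frac{C_1}\lambda\bigl(2\|\Delta\|_\lambda+\|\Delta-Z\|_\lambda\bigr).
\]
Take $\lambda_0$ to be at least $8C_1$ and at least the threshold in Lemma~\ref{lem:invert}. Then $\|\Delta-Z\|_\lambda\le(4C_1/\lambda)\|\Delta\|_\lambda\le\kappa\|\Delta\|_\lambda$.

(2) Let $a=\|y_\nu-y^\dagger\|_\lambda$ and $b=\|y_{\tilde\nu}-y^\dagger\|_\lambda$, so that $\|\Delta\|_\lambda\le a+b$. Stationarity gives
\[
 0\le\langle y_\nu-y^\dagger,\Delta\rangle_\lambda+\langle y_\nu-y^\dagger,Z-\Delta\rangle_\lambda\le-a^2+ab+\kappa a(a+b).
\]
Hence $(1-\kappa)a\le(1+\kappa)b$.
\end{proof}

\section{Proof of Total Error Bound}\label{sec:total}
Constants may now depend on $T$, $\lambda$ and $\sigma_0$. Let $\bar\theta$ attain $d_N$, abbreviate $y_\theta=y_{\nu_\theta}$, and put
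\[
 \Delta_\theta=y_{\bar\theta}-y_\theta,\qquad Z_\theta=y'_{\nu_\theta}[\nu_{\bar\theta}-\nu_\theta],\qquad
 a_\theta=\|\Delta_\theta\|_\lambda,\qquad\omega=d_N+h .
\]
Inequality \eqref{eq:cone} with $\kappa\le1/2$ gives
\begin{equation}\label{eq:angle}
 \langle\Delta_\theta,Z_\theta\rangle_\lambda\ge\tfrac12a_\theta^2,\qquad\|Z_\theta\|_\lambda\le\tfrac32a_\theta .
\end{equation}
We transfer these inequalities to the sampled Euler loss and then analyze the iteration.

\subsection{Approximation and numerical errors}
Let $Z^h_\theta=\partial_\theta y^h_\theta\,(\bar\theta-\theta)$, and define
\[
 b_\theta=(y^h_\theta-y_\theta)+(y_{\bar\theta}-y^*),\qquad c_\theta=Z_\theta^h-Z_\theta .
\]
Differentiating the Euler recursion gives Euler's method for the pair $(x,z)$. Both the exact and the discrete pairs are bounded, by Gronwall's inequality. By \eqref{eq:class}, the right-hand side of the system for $(x,z)$ is uniformly Lipschitz in $(t,x,z)$ on bounded sets. Its Euler error is therefore $O(h)$. The error in the time derivative is also $O(h)$, because the two derivatives are values of that right-hand side at points $O(h)$ apart. Gronwall's inequality and \eqref{eq:model} similarly bound $x_{\nu_{\bar\theta}}-x^*$ and its derivative by $Cd_N$. Thus, uniformly in $\theta$ and $x_0$,
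\begin{equation}\label{eq:bc}
 \|b_\theta\|_{W^{1,\infty}(0,T)}+\|c_\theta\|_{W^{1,\infty}(0,T)}\le C\omega .
\end{equation}

The discrete Gronwall inequality shows that $x_\theta^h$ is $CA_N$-Lipschitz in $\theta$. The same holds for the coefficients and the source of the linearized recursion, and hence for $Z_\theta^h$. The first-order Taylor remainder of $(\theta,x)\mapsto F_{\nu_\theta}(t,x)$ is at most $C|x'-x|(|x'-x|+A_N|\theta'-\theta|)$. One more use of Gronwall's inequality bounds the Taylor remainder of $\theta\mapsto y^h_\theta$ by $CA_N^2|\theta'-\theta|^2$. Since the data are bounded, for $\Lambda\ge CA_N^2$ and $\theta,\theta'\in\Theta_N$ we obtain
\begin{equation}\label{eq:smooth}
 \Ls_\lambda(\theta')\le\Ls_\lambda(\theta)+\nabla\Ls_\lambda(\theta)\cdot(\theta'-\theta)+\tfrac\Lambda2|\theta'-\theta|^2 .
\end{equation}

\subsection{Generalization error}
Let $\langle\varphi,\psi\rangle_M=M^{-1}\sum_ie^{-2\lambda t_i}\varphi_i\cdot\psi_i$, where $\varphi_i$ is the value at the $i$th observation. The residual is $y^h_\theta-Y=-(\Delta_\theta-b_\theta+\xi)$. Therefore
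\begin{equation}\label{eq:expand}
\begin{aligned}
 \mathcal E(\theta):=\Ls_\lambda(\theta)-\|\xi\|_M^2&=\|\Delta_\theta-b_\theta\|_M^2+2\langle\xi,\Delta_\theta-b_\theta\rangle_M,\\
 -\tfrac12\nabla\Ls_\lambda(\theta)\cdot(\bar\theta-\theta)&=\langle\Delta_\theta-b_\theta+\xi,\,Z_\theta+c_\theta\rangle_M .
\end{aligned}
\end{equation}

\begin{proposition}[Uniform descent inequality]\label{prop:descent}
There is a random variable $\Gamma\ge0$ with $\E\Gamma\le C(\omega^2+\varepsilon_M^2)$ such that, for all $\theta\in\Theta_N$,
\begin{align}
 |\mathcal E(\theta)-a_\theta^2|&\le\tfrac14a_\theta^2+\Gamma,\label{eq:value}\\
 \nabla\Ls_\lambda(\theta)\cdot(\bar\theta-\theta)&\le-\tfrac12a_\theta^2+\Gamma.\label{eq:slope}
\end{align}
Inequality \eqref{eq:value} alone holds for each fixed $\lambda\ge0$. With $\varepsilon_M$ given by \eqref{eq:eps}, it does not require Assumption~\ref{ass:rel}.
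\end{proposition}
\begin{proof}
\emph{Case 1: general $\mu$.} Both right-hand sides in \eqref{eq:expand} are averages of bounded iid terms that are $CA_N$-Lipschitz in $\theta$. By \eqref{eq:angle} and \eqref{eq:bc}, the second moments of these terms are at most $C(a_\theta^2+\omega^2)$. Their means satisfy
\[
 \bigl|\|\Delta_\theta-b_\theta\|_\lambda^2-a_\theta^2\bigr|\le\tfrac18a_\theta^2+C\omega^2,\qquad
 \langle\Delta_\theta-b_\theta,Z_\theta+c_\theta\rangle_\lambda\ge\tfrac38a_\theta^2-C\omega^2 .
\]
Choose an $(A_NM)^{-1}$-net of $\Theta_N$ with $\mathcal N\le(1+2A_ND_NM)^{P_N}$ points. For $u>0$, put $\ell_u=(u+\log\mathcal N)/M$. By Bernstein's inequality and a union bound, with probability at least $1-4e^{-u}$, both averages differ from their means at every net point by at most
\[
 C\sqrt{(a_\theta^2+\omega^2)\ell_u}+C\ell_u\le\tfrac18a_\theta^2+C(\omega^2+\ell_u).
\]
Passing from a net point to a nearby $\theta$ changes the averages and $a_\theta^2$ by $O(1/M)$. The smallest admissible $\Gamma$ thus exceeds $C(\omega^2+\ell_u+1/M)$ with probability at most $4e^{-u}$. Integrating this tail proves the claim.

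\emph{Case 2: a point mass $\mu$.} We use a norm familiar from spline smoothing \cite{cox}. Let $\tau=M^{-1/(2q+1)}$, so that $\varepsilon_M=\tau^q$, and equip $H^q(0,T)$ with
\[
 \|\varphi\|_*^2=\|\varphi\|_\lambda^2+\tau^{2q}\|\varphi^{(q)}\|_0^2 .
\]
Sobolev interpolation gives $\|\varphi'\|_0\le C\tau^{-1}\|\varphi\|_*$ and $\|\varphi\|_\infty^2\le C\tau^{-1}\|\varphi\|_*^2$. By \eqref{eq:pair}, $\Delta_\theta$ and $Z_\theta$ are uniformly bounded in $W^{q,\infty}$. Together with \eqref{eq:angle}, this gives
\[
 \|\Delta_\theta\|_*+\|Z_\theta\|_*\le C(a_\theta+\varepsilon_M).
\]

The functional $\langle\xi,\cdot\rangle_M$ is an average of independent centered elements of the dual Hilbert space, each of squared norm at most $C/\tau$. Its dual norm $X$ therefore satisfies $\E X^2\le C/(M\tau)=C\varepsilon_M^2$. Likewise, its dual norm $X_1$ on $H^1$ satisfies $\E X_1^2\le C/M$.

Let $\mathcal D$ be the Kolmogorov distance between the empirical and true laws of the times $t_i$. Integration by parts gives
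\[
 |\langle\varphi,\psi\rangle_M-\langle\varphi,\psi\rangle_\lambda|
 \le\mathcal D\,\|(e^{-2\lambda t}\varphi\cdot\psi)'\|_{L^1}\le C\mathcal D\tau^{-1}\|\varphi\|_*\|\psi\|_* .
\]
Suppose that $\mathcal D\le c\tau$, with $c$ a small constant. For $\varphi,\psi\in\{\Delta_\theta,Z_\theta\}$, the last expression is at most $(a_\theta^2+\varepsilon_M^2)/8$. By \eqref{eq:bc}, the terms of \eqref{eq:expand} that contain $b_\theta$, $c_\theta$ or $\xi$ contribute at most
\[
 C(\omega+X)(a_\theta+\varepsilon_M)+C\omega(\omega+X_1)\le\tfrac18a_\theta^2+C(\omega^2+\varepsilon_M^2+X^2+X_1^2).
\]
With \eqref{eq:angle}, this proves both inequalities for $\Gamma=C(\omega^2+\varepsilon_M^2+X^2+X_1^2)$. If $\mathcal D>c\tau$, a constant $\Gamma$ suffices. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, that event has probability at most $2e^{-2c^2M\tau^2}=O(\varepsilon_M^2)$.

In both cases, the proof of \eqref{eq:value} does not involve $Z_\theta$ or \eqref{eq:angle}. This gives the last two assertions.
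\end{proof}

\subsection{Optimization error}
We adapt the standard recursion for the projected gradient method \cite{nesterov}. Put $e_k=\mathcal E(\theta_k)-\frac72\Gamma$. Inequalities \eqref{eq:value} and \eqref{eq:slope} imply
\[
 \nabla\Ls_\lambda(\theta_k)\cdot(\bar\theta-\theta_k)\le-\tfrac25e_k .
\]
The iterate $\theta_{k+1}$ minimizes the right-hand side of \eqref{eq:smooth}, with $\theta=\theta_k$, over $\theta'\in\Theta_N$. Compare it with the feasible point $\theta_k+\frac5{k+5}(\bar\theta-\theta_k)$:
\[
 e_{k+1}\le\frac{k+3}{k+5}\,e_k+\frac{13\Lambda D_N^2}{(k+5)^2}.
\]
Since $(k+4)(k+6)\le(k+5)^2$, induction gives $e_k\le\max\{5e_0,13\Lambda D_N^2\}/(k+5)$. Also $e_0\le C$. By \eqref{eq:value},
\[
 \tfrac34a_{\theta_k}^2\le e_k+\tfrac92\Gamma,\qquad\text{and so}\qquad\E a_{\theta_k}^2\le C\Xi .
\]
We have $\|\Delta_{\theta_k}\|_0\le e^{\lambda T}a_{\theta_k}$ and $\|y_{\bar\theta}-y^*\|_0\le Cd_N$, which proves the risk bound. Now apply \eqref{eq:value} with $\lambda=0$, and call the resulting random variable $\Gamma_0$. It gives $\rho(\theta_k)\le\frac54\|\Delta_{\theta_k}\|_0^2+2\Gamma_0$. This completes the proof of \eqref{eq:total}.

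\subsection{Coefficient recovery and minimax optimality}
Use Section~\ref{sec:cone} with $\nu=\nu^*$, $\tilde\nu=\nu_k$ and a fixed $x_0$. Gronwall's inequality in \eqref{eq:inverse} gives $\|\delta\|_{L^2}\le C\|\Delta^{(r)}\|_{L^2}$. Since $\Delta$ is bounded in $H^q$, interpolation gives
\[
 \|Bv\|_{L^2}=\|\Delta^{(r)}-\tilde E\delta\|_{L^2}\le C\|\Delta^{(r)}\|_{L^2}\le C\|\Delta\|_{L^2}^{s/q}.
\]
Squaring and applying Jensen's inequality, over $x_0$ and the data, proves \eqref{eq:recover}.

For the lower bounds, let $u_0$ be the center of the given ball. Fix $0\ne\varphi\in C_c^\infty((0,1);\R^m)$ and $\ell=\lceil M^{1/(2q+1)}\rceil$. For $\mathbf b\in\{0,1\}^\ell$, the term
\[
 u_{\mathbf b}(t)=u_0(t)+c\,\ell^{-s}\sum_{j=0}^{\ell-1}\mathbf b_j\,\varphi^{(r)}(\ell t/T-j)
\]
is admissible if $c$ is small. The $r$-fold integrals of the summands have disjoint supports. If $\mathbf b,\mathbf b'$ have Hamming distance $H$, the last two bounds of Lemma~\ref{lem:invert} give
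\[
 \|y_{u_{\mathbf b}}-y_{u_{\mathbf b'}}\|_0^2\asymp c^2H\ell^{-2q-1},\qquad
 \|u_{\mathbf b}-u_{\mathbf b'}\|_0^2\asymp c^2H\ell^{-2s-1}.
\]
Translating the noise density by a vector $a$ moves it by $O(|a|^2)$ in squared Hellinger distance. For $H=1$, the two sample laws are thus within squared Hellinger distance $Cc^2M\ell^{-2q-1}\le1$, if $c$ is small. Under this condition, Assouad's lemma \cite[Theorem 2.12]{tsybakov} states that every estimator of $\mathbf b$ has worst-case expected Hamming error at least a constant times $\ell$. Rounding an estimator of $y^*$ or $\nu^*$ to the nearest hypothesis at most doubles its error. The two minimax risks are therefore at least of order $\ell^{-2q}$ and $\ell^{-2s}$. This completes the proof of Theorem~\ref{thm:total}.\qed

\section{Proof of Computational Barrier}\label{sec:hard}
The points $t+i\sqrt2+j\sqrt3$ form a copy of $\mathbb Z^2$ in the circle. The mechanism tests whether the values of $\phi$ on each such copy record a correct computation. If the test fails, the output reveals all of $\phi$. If it succeeds, the output reveals only the instance being verified, and this instance determines the computation. We use the Cook--Levin tableau in the form of a tiling system \cite{gr}. Tilings coded along irrational rotations appear, for a different purpose, in Kari's construction \cite{kari}.

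\subsection{Tile systems}
\begin{definition}
A \emph{tile system} consists of a finite set $\Sigma$, sets $\mathsf H,\mathsf V\subset\Sigma^2$ of allowed horizontal and vertical pairs, and a label map $\pi:\Sigma\to\Sigma_0$. Each side of a tile may carry a flag, and the label determines the flags. Tiles in an allowed pair have no flag on their common side. Tiles in a horizontal pair have the same top and bottom flags, and tiles in a vertical pair have the same left and right flags.

A \emph{valid picture} is a tiling of a finite rectangle in which all adjacent pairs are allowed and the flags mark exactly the boundary. The system is \emph{unambiguous} if each valid picture is determined by its labels.
\end{definition}

\begin{lemma}\label{lem:tableau}
For every $\mathsf{NP}$ verifier there is a tile system with the following property. From an instance one can compute, in polynomial time, a square array of labels that belongs to a valid picture if and only if the instance has a witness. A witness can be read from any such picture. If every instance has at most one witness, the system is unambiguous.
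\end{lemma}
\begin{proof}
Implement the verifier by a deterministic one-tape machine that repeats its configuration after accepting. Consider rectangular arrays of configurations subject to the following rules. The bottom row contains the instance, a separator, a witness and blanks, written in disjoint alphabets, with the head at the left end. Each further row is the successor of the row below. The head never leaves the rectangle, and it is in the accepting state in the top row.

After the array is surrounded by a border symbol, all these rules are conditions on $3\times3$ windows. Let the tiles be the legal windows centered in the rectangle, flagged on the sides where they meet the border. Allow a pair when the windows agree on their overlap. Valid pictures then correspond bijectively to arrays satisfying the rules. Label a tile by its flags and, in the bottom row, by the instance symbol or separator at its center, if there is one.

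The labels determine the rectangle and the instance, and conversely. A square of polynomial side is large enough for the computation. Finally, the rectangle, the instance and the witness determine the whole array.
\end{proof}

We apply the lemma to the verifier whose witness is the sorted list of prime factors of an integer, in a canonical encoding. This witness is unique, and it can be checked in polynomial time \cite{aks}.

\subsection{Construction of the mechanism}
For a vector $\psi=(v,p)\in\R^\Sigma\times\R$, put $a=\sum_\sigma v_\sigma$. The intended values are $v=a\mathbf e_\sigma$, where $\sigma$ is a tile and $a$ is an amplitude. The coordinate $p$ is a counter that forces pictures to be finite. For a second vector $\psi^+=(v^+,p^+)$, let $Q_{\mathsf H}(\psi,\psi^+)$ be the list of polynomials
\begin{align}
 &v_\sigma v_{\sigma'}\quad(\sigma\ne\sigma'),\qquad v_\sigma v^+_{\sigma'}\quad((\sigma,\sigma')\notin\mathsf H),\label{eq:Q1}\\
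 &v_\sigma(a^+-a),\quad v_\sigma(p^+-p-a)\qquad(\sigma\text{ has no right flag}),\label{eq:Q2}\\
 &v^+_\sigma(a^+-a),\quad v^+_\sigma(p^+-p-a)\qquad(\sigma\text{ has no left flag}).\label{eq:Q3}
\end{align}
Define $Q_{\mathsf V}$ in the same way, with $\mathsf V$, top and bottom in place of $\mathsf H$, right and left. Set
\[
 Q(\psi_1,\psi_2,\psi_3)=\bigl(Q_{\mathsf H}(\psi_1,\psi_2),Q_{\mathsf V}(\psi_1,\psi_3)\bigr),\qquad
 \Pi\psi=\Bigl(\bigl(\textstyle\sum_{\pi(\sigma)=l}v_\sigma\bigr)_{l\in\Sigma_0},\,p\Bigr).
\]
Take $m_0=2|\Sigma|+2$, split $\phi=(\psi,\chi)$ into two equal blocks, and let $(\alpha_1,\alpha_2,\alpha_3)=(0,\sqrt2,\sqrt3)$. With zero initial state, the mechanism is
\begin{equation}\label{eq:hard}
\begin{aligned}
 \dot z_j&=\chi(t+\alpha_j),\qquad\dot e_j=\psi(t+\alpha_j)-z_j\qquad(j=1,2,3),\\
 \dot w&=|e_1|^2+|e_2|^2+|e_3|^2+|Q(z_1,z_2,z_3)|^2,\\
 y&=(w,\ \Pi z_1,\ wz_1,\ we_1).
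\end{aligned}
\end{equation}
This has the form \eqref{eq:model} with the learned term \eqref{eq:shared}. It is triangular, so its exact and Euler trajectories are uniformly bounded on $[0,2]$. The exact states are uniformly bounded in $W^{2,\infty}$.

\subsection{Inverse stability}
\begin{lemma}[Rigidity of approximate pictures]\label{lem:rigid}
Let the tile system be unambiguous and let $\eta>0$. Suppose that $\psi,\tilde\psi:\R\to[-1,1]^{|\Sigma|+1}$ both satisfy
\[
 |Q(\psi(t),\psi(t+\sqrt2),\psi(t+\sqrt3))|_\infty\le\eta\qquad(t\in\R),
\]
and that $\|\Pi(\psi-\tilde\psi)\|_\infty\le\eta$. Then $\|\psi-\tilde\psi\|_\infty\le C\eta^{1/3}$.
\end{lemma}
\begin{proof}
Put $\vartheta=C_0\eta^{1/3}$, where $C_0$ is large in terms of $|\Sigma|$. Implied constants depend only on $|\Sigma|$. We may assume $\vartheta\le1$, so that $\eta/\vartheta\le\eta/\vartheta^2=\vartheta/C_0^3$. The coordinate $p$ is part of $\Pi\psi$. It therefore suffices to bound $v(t)-\tilde v(t)$. If both vectors have norm below $\vartheta$, we are done. By symmetry, assume $|v(t)|_\infty\ge\vartheta$. Attach the value $\psi(t+i\sqrt2+j\sqrt3)$ to each site $(i,j)\in\mathbb Z^2$.

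\emph{Step 1: the origin lies in a valid picture.} Call a site occupied if $|a|\ge\vartheta/2$. There the coordinate $v_\sigma$ of largest modulus has $|v_\sigma|\ge\vartheta/(2|\Sigma|)$, and \eqref{eq:Q1} gives
\begin{equation}\label{eq:onehot}
 v=a\mathbf e_\sigma+O(\eta/\vartheta),\qquad|v_\sigma|\ge\vartheta/4 .
\end{equation}
We call $\sigma$ the tile of the site. The same reasoning gives $|a|\ge7\vartheta/8$ at the origin. Adjacent occupied sites carry an allowed pair, by \eqref{eq:Q1} and $\vartheta^2/16>\eta$.

Leave an occupied site through an unflagged side. By \eqref{eq:Q2} and \eqref{eq:Q3}, $a$ changes by at most $4\eta/\vartheta$, and $p$ changes by $\pm a+O(\eta/\vartheta)$. The sign is positive for steps to the right or upward. Along any walk of at most $10/\vartheta$ such steps from the origin, $a$ changes by at most $40\eta/\vartheta^2\le\vartheta/8$. By induction, every site on the walk is occupied, with $|a|\ge3\vartheta/4$ and $a$ of constant sign.

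On a straight walk, $p$ therefore moves monotonically by at least $\vartheta/2$ per step. Since $|p|\le1$, each of the four straight walks from the origin meets a flag within $4/\vartheta$ steps. Let $\mathcal R$ be the rectangle that they span. Its row through the origin is occupied. In an occupied row, all tiles have the same top and bottom flags as the tile in column $0$. We can thus step from every site of that row to the next row of $\mathcal R$. Each site of $\mathcal R$ is reached in at most $8/\vartheta$ steps, so all of $\mathcal R$ is occupied. Flags propagate along rows and columns, and they mark exactly the boundary. Hence the tiles on $\mathcal R$ form a valid picture.

\emph{Step 2: comparison.} The coordinates of $\Pi\psi$ other than $p$ sum to $a$, so $\tilde a=a+O(\eta)$. Every site of $\mathcal R$ is therefore occupied for $\tilde\psi$ too, and adjacent tiles of $\tilde\psi$ are allowed. By \eqref{eq:onehot} and the bound on $\Pi(\psi-\tilde\psi)$, the two tiles at each site have the same label. Thus $\tilde\psi$ gives a valid picture on $\mathcal R$ with the same labels.

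By unambiguity the two pictures coincide. At the origin, \eqref{eq:onehot} then gives $|v(t)-\tilde v(t)|=O(\eta/\vartheta)=O(\vartheta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(1) and (2)]
Let $\epsilon>0$ be any upper bound for $\|y_\phi-y_{\tilde\phi}\|_\infty$. We show that $\|\phi-\tilde\phi\|_\infty\le C\epsilon^{1/96}$, and may assume $\epsilon\le1$. We repeatedly use Landau's inequality: on an interval of length one, $\|g'\|_\infty\le C\|g\|_\infty^{1/2}$ for $g$ in a bounded subset of $W^{2,\infty}$. Note that $w$ is nondecreasing.

Suppose first that $w(1)\ge\epsilon^{1/2}$. On $[1,2]$,
\[
 w(z_1-\tilde z_1)=(wz_1-\tilde w\tilde z_1)+(\tilde w-w)\tilde z_1=O(\epsilon).
\]
Hence $z_1-\tilde z_1=O(\epsilon^{1/2})$ there, and likewise $e_1-\tilde e_1=O(\epsilon^{1/2})$. Landau's inequality and \eqref{eq:hard} give $\phi-\tilde\phi=O(\epsilon^{1/4})$ on this full period.

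Otherwise $w,\tilde w\le2\epsilon^{1/2}$ on $[0,1]$. For both solutions, $\dot w=O(\epsilon^{1/4})$ on this interval. Thus $e_j$ and $Q(z_1,z_2,z_3)$ are $O(\epsilon^{1/8})$, and
\[
 \psi(t+\alpha_j)-z_j(t)=\dot e_j(t)=O(\epsilon^{1/16}).
\]
By periodicity, the hypotheses of Lemma~\ref{lem:rigid} hold with $\eta=C\epsilon^{1/16}$. Hence $\psi-\tilde\psi$ and $z_1-\tilde z_1$ are $O(\epsilon^{1/48})$ on $[0,1]$. A last use of Landau's inequality gives $\chi-\tilde\chi=O(\epsilon^{1/96})$.

The outputs are uniformly bounded and Lipschitz, so $\|y_\phi-y_{\tilde\phi}\|_\infty\le C\|y_\phi-y_{\tilde\phi}\|_0^{2/3}$. This proves (1).

For (2), use \eqref{eq:value} with $\lambda=0$ and \eqref{eq:eps}. Since $a_{\bar\theta}=0$, every $\theta\in\Theta_N$ satisfies
\begin{equation}\label{eq:gaprisk}
 \tfrac34a_\theta^2\le\mathcal E(\theta)+\Gamma\le\mathcal E(\bar\theta)+\rho(\theta)+\Gamma\le\rho(\theta)+2\Gamma .
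\end{equation}
Here $d_N^2+\E\Gamma\le CM^{-2/3}\log M$, and a global minimizer has $\rho=0$.
\end{proof}

\subsection{Reduction from factoring}
\begin{proof}[Proof of Theorem~\ref{thm:hard}(3) and the final assertion]
By \eqref{eq:gaprisk}, the third guarantee implies the second, with new constants $c,C$. By part (1) and Jensen's inequality, the second implies the first. Assume the first.

Given an integer, compute the $\ell\times\ell$ label array of Lemma~\ref{lem:tableau}, with $\ell\ge2$. Let $(\sigma_{ij})_{2\le i,j\le\ell+1}$ be its unknown valid picture. Put $t_{ij}=i\sqrt2+j\sqrt3\bmod1$ for $0\le i,j\le\ell+2$. The distance between two of these points on the circle is a nonzero algebraic integer of $\mathbb Q(\sqrt2,\sqrt3)$. Its norm has modulus at least one, and its three other conjugates are $O(\ell)$. The points are therefore $3\varrho$-separated, where $\varrho=c_1\ell^{-3}$ and $c_1>0$ is a rational constant.

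Let $g(u)=(1-u^2)_+^{s'+2}$. Define a periodic function by
\[
 \psi(t_{ij}+u)=\ell^{-C_2}g(u/\varrho)\,(\mathbf e_{\sigma_{ij}},\,i+j)\qquad(|u|\le\varrho,\ 2\le i,j\le\ell+1),
\]
and by $\psi=0$ elsewhere. Set $\phi^*=(\psi,\psi')$. For a large integer $C_2$, depending only on $s'$, we have $\phi^*\in\mathcal P$ and $\|\phi^*\|_{W^{s',\infty}}\le1$.

Translation by $\sqrt2$ or $\sqrt3$ maps each bump interval to the interval of the adjacent site. Since the picture is valid, \eqref{eq:Q1}--\eqref{eq:Q3} and their vertical versions vanish for all $t$. Moreover, $\psi$ vanishes at $t_{00},t_{10},t_{01}$, which are the points $\alpha_j$. Hence $z_j(t)=\psi(t+\alpha_j)$, $e_j=0$ and $w=0$. The output is
\[
 y^*(t)=(0,\Pi\psi(t),0,0).
\]
It depends only on the labels. We can therefore generate the data in polynomial time without knowing the factors, drawing the bits of each $t_i$ as they are requested.

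Run the learner on these data. The integral of $v$ over $[t_{ij}-\varrho,t_{ij}+\varrho]$ is $c_2\ell^{-C_2-3}\mathbf e_{\sigma_{ij}}$, with $c_2>0$ fixed. The same integral of $\hat v$ differs from it by at most $\|\hat\phi-\phi^*\|_{L^2(0,1)}$. Take $M=\ell^{C_3}$ with $C_3$ large. By Markov's inequality, with probability at least $2/3$ this error is below $c_2\ell^{-C_2-3}/4$. Computing the integrals to inverse polynomial accuracy then reveals every tile, and hence the factorization.

For the final assertion, build \eqref{eq:hard} from a verifier for satisfiability. Given a satisfiable formula, define $\phi^*$ from any valid picture with the computed labels. The data again depend only on the labels. Since $w=0$ for $\phi^*$, the second case in the proof of (1) applies to the pair $(\phi^*,\hat\phi)$. For polynomially large $M$, it gives $\vartheta\le\ell^{-C_2}$ with probability at least $2/3$. Step 2 of Lemma~\ref{lem:rigid} uses unambiguity only in its last paragraph. It shows that the largest coordinates of the vectors $\hat v(t_{ij})$ form a valid picture with the given labels. This picture contains a satisfying assignment, which can be checked. Hence $\mathsf{NP}\subset\mathsf{BPP}$.
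\end{proof}

\section{Example: Training the Transmission Rate in the SIR Model}\label{sec:sir}
\subsection{Model Setup}
As in \cite{song}, consider
\[
 \dot S=-\beta SI,\qquad\dot I=\beta SI-\gamma I,\qquad\dot R=\gamma I,\qquad y=I,
\]
on the unit simplex, with a known initial state satisfying $S_0,I_0>0$. Let $\mathcal B$ be the class of $L_0$-Lipschitz functions $\beta(t)$ with values in $[\beta_{\min},\beta_{\max}]$, where $L_0>0$ and $0\le\beta_{\min}<\beta_{\max}$. Euler's method preserves the simplex when $h\max\{\beta_{\max},\gamma\}\le1$.

Assumption~\ref{ass:rel} holds with $r=1$, $B=SI$ and $W=(-1,1,0)^\top$. It holds with $r=2$ if only $R$ is observed, and for the SEIR model with $I$ observed. The assumption does not involve the form of $\beta$, so Theorems~\ref{thm:cone} and \ref{thm:total} also cover learned incidence laws $\beta(t,S,I)$.

\subsection{Total Error Bound with an Explicit Discount}
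For $\beta,\tilde\beta\in\mathcal B$, conservation of the population gives $\tilde S-S=-\Delta-\gamma\J\Delta$. Let $\bar S,\bar I$ be the averages of the two trajectories. Then \eqref{eq:pair} becomes
\[
 \dot\Delta=\tilde g_1\Delta-\tilde g_2\J\Delta+vSI,\qquad\dot Z=g_1Z-g_2\J Z+vSI,
\]
where $\tilde g_1=\tilde\beta(\bar S-\bar I)-\gamma$, $\tilde g_2=\gamma\tilde\beta\bar I$, $g_1=\beta(S-I)-\gamma$ and $g_2=\gamma\beta I$. The difference $e=\Delta-Z$ satisfies $e(0)=0$ and
\[
 \dot e=g_1e-g_2\J e+(\tilde g_1-g_1)\Delta-(\tilde g_2-g_2)\J\Delta .
\]
Integration by parts gives $\langle\dot e,e\rangle_\lambda\ge\lambda\|e\|_\lambda^2$. Therefore
\[
 \Bigl(\lambda-\beta_{\max}+\gamma-\frac{\gamma\beta_{\max}}\lambda\Bigr)\|e\|_\lambda
 \le\Bigl(2\beta_{\max}+\frac{\gamma\beta_{\max}}\lambda\Bigr)\|\Delta\|_\lambda .
\]
Thus $\lambda=5\beta_{\max}$ gives \eqref{eq:cone} with $\kappa=1/2$, whatever the values of $T$, $\gamma$ and $L_0$.

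Use the nodal ReLU class, with $N\asymp h^{-1}\asymp M^{2/5}$, a sufficiently large constant $\Lambda$, and $k\asymp M^{6/5}$. Since $SI$ is bounded below on $[0,T]$, Theorem~\ref{thm:total} gives, from every initialization,
\[
 \E\|I_{\beta_k}-I_{\beta^*}\|_0^2+\E\rho(\theta_k)\le CM^{-4/5},\qquad
 \E\|\beta_k-\beta^*\|_0^2\le CM^{-2/5}.
\]
Both estimation rates are minimax optimal for noise as in Theorem~\ref{thm:total}. In comparison, the bound of \cite{song} on $\mathcal B$ gives trajectory risk $M^{-2/5}$, up to logarithms, when exact global minimization is granted.

\subsection{A Spurious Minimum of the Ordinary Loss}
The discount cannot be omitted, even with exact integration and infinite data.

\begin{proposition}\label{prop:spurious}
Let $\gamma<\beta_{\min}$ and $\beta^*\equiv\beta_{\max}$. There are an initial state and a horizon $T$ for which $\beta\equiv\beta_{\min}$ is a strict local minimizer of $\|I_\beta-I_{\beta^*}\|_0^2$ on $\mathcal B$, in the uniform norm. It is not a global minimizer.
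\end{proposition}
\begin{proof}
Let $a=\beta_{\min}-\gamma$, $x_0=(1-\epsilon,\epsilon,0)$ and $T=a^{-1}\log(\eta/\epsilon)$. We first fix a small $\eta>0$ and then let $\epsilon\to0$. Write $S,I$ for the trajectory of $\beta_{\min}$ and $I^*,R^*$ for that of $\beta^*$.

\emph{Step 1: the fitted epidemic is still growing.} We have $I\le\eta e^{-a(T-t)}$ and $1-S=I+\gamma\J I\le C\eta e^{-a(T-t)}$. Since $(\log I)'=a-\beta_{\min}(1-S)$, it follows that $I\ge\frac\eta2e^{-a(T-t)}$ for small $\eta$. A feasible perturbation $v$ is nonnegative, so $V=\J v$ is nondecreasing. Write the derivative of $I$ in the direction $v$ as $Z=I\zeta$. Then
\[
 \zeta=\J(vS)-\beta_{\min}\J\bigl(I\zeta+\gamma\J(I\zeta)\bigr).
\]
The last term has modulus at most $C\eta\sup_{[0,t]}|\zeta|$, with $C$ independent of $T$. For small $\eta$, this gives $V/2\le\zeta\le2V$.

\emph{Step 2: the true epidemic is over.} We have $I^*=\Phi_\epsilon(R^*)$ and $\dot R^*=\gamma\Phi_\epsilon(R^*)$, where
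\[
 \Phi_\epsilon(R)=1-R-(1-\epsilon)e^{-\beta_{\max}R/\gamma},\qquad\Phi_0\le\Phi_\epsilon\le\Phi_0+\epsilon .
\]
Fix $a'\in(a,\beta_{\max}-\gamma)$. For some $R_1>0$ and all small $\epsilon$, $\gamma\Phi_\epsilon(R)\ge\gamma\epsilon+a'R$ on $[0,R_1]$. Thus $R^*$ reaches $R_1$ at a time $t_1\le\log(1/\epsilon)/a'+O(1)$, and $T-t_1\to\infty$. After $t_1$, $R^*$ dominates the solution of $\dot R=\gamma\Phi_0(R)$ started at $R_1$. That solution tends to the positive zero of the concave function $\Phi_0$, beyond which $\Phi_0<0$. Hence $I^*(T-u)\to0$, locally uniformly in $u\ge0$. By dominated convergence, $\int_0^TII^*\to0$.

\emph{Step 3: conclusion.} For small $\epsilon$ we have $I^*\le I/8$ on $[T-1,T]$. Since $V$ is nondecreasing,
\[
 \int_0^T(I-I^*)Z\ge\Bigl(\frac{\eta^2e^{-2a}}{16}-2\int_0^TII^*\Bigr)\int_{T-1}^TV\ge c\|V\|_{L^1},
\]
with $c>0$ once $\epsilon$ is fixed and small enough. In \eqref{eq:pair}, Gronwall's inequality gives $|\delta|\le CV$ and $|\tilde A-A|\le C\|v\|_\infty$. From $(\delta-z)'=A(\delta-z)+(\tilde A-A)\delta$ we get $\|\Delta-Z\|_\infty\le C\|v\|_\infty\|V\|_{L^1}$. The loss therefore increases by at least
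\[
 \frac2T\int_0^T(I-I^*)\Delta\ge\frac2T\bigl(c-C\|v\|_\infty\bigr)\|V\|_{L^1},
\]
which is positive for small $v\ne0$. The loss at $\beta_{\min}$ is positive because $\dot I(0)\ne\dot I^*(0)$.
\end{proof}

\section{Conclusion and Discussion}
Whether the optimization gap of \cite{song} can be closed efficiently depends on how the learned term reaches the observations. Under the relative-degree condition, one fixed discount makes the nonlinear part of the trajectory map small on the whole admissible class. Gradient descent then attains the single-trajectory minimax rates without a warm start or overparameterization. Without that condition, even a globally H\"older-stable problem can be beyond every efficient learner, unless factoring is easy. In particular, stability on the range of the forward map does not suffice for the polynomial-time estimation problem of \cite{wang}.

Several questions remain. Assumption~\ref{ass:rel} is sufficient but not necessary, since linear mechanisms with time-dependent terms have convex losses. The factor $e^{\lambda T}$ can be very large, and it would be useful to know when a moving window gives polynomial dependence on the horizon. Unknown hidden initial states and trained inner layers are not covered by Theorem~\ref{thm:total}. Finally, we do not know whether the barrier persists for typical coefficients.

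\end{document}
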